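\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\simplex}{\Delta_{\Y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\exc}{exc}

\title{Hard Negatives and Consistent Surrogates\\ for Top-$k$ Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$k$ classifiers with many labels are often trained on the true label and a few \emph{hard negatives}, the incorrect labels with the highest scores.
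Several convex surrogates of this kind are known to be inconsistent, while the consistent polyhedral surrogate of Finocchiaro et al.\ uses all $n$ scores.
We determine exactly how many hard negatives consistency requires.
The answer is $k$ in general and $n-1$ for convex surrogates.
It is $k+2$ if one gives up convexity but asks, together with a mild boundedness condition, that every local minimizer of the conditional risk be correct.
For every convex surrogate with $m$ hard negatives we identify the problem it really solves, and we find the least excess top-$k$ risk such a surrogate can have at each label distribution.
We also find the exact minimax excess risk when the negatives are mined from a random pool of $B\ge m+k$ labels.
For $k\le m$ it is $kB/(m(n-1)+B)$, over all convex surrogates and all links.
\end{abstract}

\section{Introduction}

A search engine or recommender shows $k$ items from a catalog of $n$, and succeeds if the desired item is among them.
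The underlying model scores the labels and returns the $k$ highest, and it is trained by minimizing a \emph{surrogate loss} of the scores.
When $n$ is large, the surrogate often looks only at the true label and at the $m$ highest-scoring incorrect labels, the \emph{hard negatives}.
These are found with a nearest-neighbor index or picked from a random pool, and a gradient step then touches only $m+1$ outputs.
Examples include the multiclass hinge loss \citep{crammer}, top-$k$ hinge losses \citep{lapin15,lapin16,yang}, ordered weighted losses and stochastic negative mining \citep{usunier,reddi}, and hardest-negative training in retrieval \citep{faghri}.

One would like such a surrogate to be \emph{convex}, so that it can be optimized, and \emph{consistent}, so that optimizing it solves the top-$k$ problem.
What is known concerns particular losses.
The multiclass hinge loss can fail when no label has a majority \citep{zhang,liu}.
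\citet{yang} show that the convex top-$k$ hinge losses are inconsistent, and \citet{reddi} give conditions on the label distribution that suffice for ordered weighted losses to be consistent.
In metric learning, the hardest negatives have been observed to collapse the model to a constant \citep{schroff}, and \citet{jiang} prove a collapse result for contrastive losses with worst-case negatives.

Closest to our work, \citet{ffgt} take three inconsistent polyhedral surrogates, each using $k$ hard negatives, and derive for each the problem it solves and a region of label distributions on which it is consistent.
They also refute the suggestion that no polyhedral surrogate is consistent, by constructing one.
Their surrogate, however, uses all $n-1$ negatives.
This leaves open whether a better design could be consistent with few negatives, and if not, how large its consistency region and how small its error could be.

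We answer these questions exactly.
Every convex surrogate with $m\le n-2$ hard negatives sees the label distribution only after its small probabilities have been raised to a common level (\S~\ref{sec:reduction}).
None is therefore consistent, and there is a single best possible error at each distribution, which both a polyhedral loss and cross-entropy attain (\S~\ref{sec:excess}).
When negatives are mined from a random pool, we compute the least worst-case error over all convex surrogates and all links (\S~\ref{sec:pool}).
We then show that the main benefit of convexity can be kept at much lower cost.
We give a consistent surrogate with $k+2$ hard negatives whose conditional risk has no local minimizers other than global ones, and we prove that $k+1$ do not suffice (\S~\ref{sec:new}).

\section{Setting}

The labels are $\Y=\{1,\dots,n\}$, the conditional label distributions are $\simplex$, and $1\le k<n$.
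For $u\in\reals^n$, let $u_{[i]}$ be its $i$th largest entry, $\sigma_i(u)$ the sum of its $i$ largest entries, and $u_{\setminus y}$ the vector with entry $y$ removed.
For $S\subseteq\Y$, write $u_S$ for the restriction to $S$, $u(S)=\sum_{y\in S}u_y$, and $\ones_S$ for the indicator vector.
The \emph{top-$k$ sets} of $u$ are $T_k(u)=\{S: |S|=k,\ u(S)=\sigma_k(u)\}$.
Top-$k$ loss charges $1$ when the label is missing from the predicted $k$-set $S$, so the regret of $S$ at $p\in\simplex$ is
\[ r_k(S,p)=\sigma_k(p)-p(S). \]

\subsection{Regret, Excess, and Calibration}

For a surrogate $L:\reals^n\times\Y\to\reals_+$, write $L(u,p)=\sum_y p_yL(u,y)$.
Its Bayes risk is $\risk L(p)=\inf_u L(u,p)$ and its regret is $r_L(u,p)=L(u,p)-\risk L(p)$.
A \emph{link} $\psi$ maps surrogate reports to $k$-sets.

\begin{definition}
The \emph{excess} of $(L,\psi)$ at $p$ is
\[ \exc(L,\psi,p)=\lim_{\epsilon\downarrow0}\ \sup\{r_k(\psi(u),p): r_L(u,p)\le\epsilon\}. \]
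The pair is \emph{calibrated at $p$} if the excess is zero, and \emph{calibrated} if this holds for all $p$.
\end{definition}

The excess is the error that can remain when the surrogate is minimized perfectly.
Calibration is equivalent to consistency \citep{tewari,ramaswamy}.
When no link is named we mean the \emph{argmax link}, which picks an element of $T_k(u)$, and we write $\exc(L,p)$.
For continuous $L$ the tie-breaking rule is immaterial, because if $S\in T_k(u)$ and $\delta>0$, then $S$ is the only top-$k$ set of $u+\delta\ones_S$.

\subsection{Surrogates with Hard Negatives}

\begin{definition}
For $1\le m\le n-1$, a surrogate \emph{uses $m$ hard negatives} if
\[ L(u,y)=f\big(u_y;\,(u_{\setminus y})_{[1]},\dots,(u_{\setminus y})_{[m]}\big) \]
for some $f:\reals\times\reals^m\to\reals_+$, which we take to be symmetric in its last $m$ arguments.
Its \emph{base loss} is the surrogate $\Phi(z,i)=f(z_i;z_{\setminus i})$ on $m+1$ labels.
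\end{definition}

For $m=n-1$ this says only that $L$ treats the labels symmetrically.
An example with $m=k$, introduced by \citet{yang} and analyzed by \citet{ffgt}, is
\[ L^{(4)}(u,y)=\Big(1-u_y+\tfrac1k\textstyle\sum_{i=1}^k(u_{\setminus y})_{[i]}\Big)_+ . \]

Without convexity, calibration says little about what an optimizer will find.
\citet{yang} show that $(1+u_{[k+1]}-u_y)_+$ is calibrated, yet $2\cdot\ones_S$ is a local minimizer of its expectation for every $k$-set $S$ and every $p$.
We therefore also consider a stronger requirement.

\begin{definition}\label{def:local}
A continuous surrogate $L$ is \emph{locally calibrated} if
\begin{enumerate}
\item[(a)] for every $p$, every local minimizer $u$ of $L(\cdot,p)$ has $T_k(u)\subseteq T_k(p)$; and
\item[(b)] bounded scores suffice: there is a $C$ such that, for all $u$ and $p$, some $u'\in[-C,C]^n$ has $T_k(u)\subseteq T_k(u')$ and $L(u',p)\le L(u,p)$.
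\end{enumerate}
\end{definition}

Condition (b) prevents minimizers from escaping to infinity, which could make (a) vacuous.
By compactness, a locally calibrated surrogate is calibrated.

\begin{theorem}\label{thm:main}
Let $n\ge k+4$. The least number of hard negatives used by a continuous surrogate that is
\begin{enumerate}
\item calibrated is $k$;
\item locally calibrated is $k+2$;
\item calibrated and convex is $n-1$.
\end{enumerate}
\end{theorem}

Part 1 is Proposition~\ref{prop:k}, part 2 is Theorems~\ref{thm:new} and~\ref{thm:kplus1}, and part 3 follows from Theorem~\ref{thm:excess}.

\section{Convex Surrogates with Hard Negatives}\label{sec:convex}

\citet{ffgt} ask two things of an inconsistent surrogate: which problem it solves, and where it is consistent.
We answer both for all convex surrogates with hard negatives at once.
In \S~\ref{sec:reduction} and \S~\ref{sec:excess}, $L$ is convex in $u$ and uses $m\le n-2$ hard negatives.

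\subsection{Reduction to $m+1$ Labels}\label{sec:reduction}

\begin{lemma}\label{lem:monotone}
The function $f$ is convex, and it is nondecreasing in its last $m$ arguments.
Consequently $L(u,y)=\max\{\Phi(u_A,y): y\in A\subseteq\Y,\ |A|=m+1\}$.
\end{lemma}
\begin{proof}
Let $j\ne y$. Since there are at least $m$ other negatives, $L(u,y)$ is eventually constant as $u_j\to-\infty$.
A convex function of $u_j$ with this property is nondecreasing.
On any bounded set of $(t,v)$, we have $f(t;v)=L((t,v,-c,\dots,-c),1)$ for all large $c$.
So $f$ inherits convexity and monotonicity, and monotonicity gives the formula.
\end{proof}

Conversely, the formula shows that every such $f$ defines a convex $L$.
We next show that the scores of the base loss may be ordered like the probabilities.

\begin{lemma}\label{lem:sort}
For every $z\in\reals^{m+1}$ and every distribution $q$ on $m+1$ labels, there is a $z'$ with $\Phi(z',q)\le\Phi(z,q)$ such that $q_i\ge q_j$ implies $z'_i\ge z'_j$.
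\end{lemma}
\begin{proof}
Among the points of $[\min z,\max z]^{m+1}$ with expected loss at most $\Phi(z,q)$, let $z'$ minimize $\sum_i\exp(z'_i)$.
Suppose $q_i\ge q_j$ and $z'_i<z'_j$.
Let $\lambda=q_i/(q_i+q_j)$, or $\lambda=1/2$ if both vanish.
Set $s=\lambda z'_i+(1-\lambda)z'_j$ and $s'=\lambda z'_j+(1-\lambda)z'_i$, so that $s\le(z'_i+z'_j)/2\le s'$.
Replace both $z'_i$ and $z'_j$ by $s$.
By symmetry, convexity and monotonicity, no other label's loss increases.
For the labels $i$ and $j$, suppressing the unchanged arguments,
\[ \lambda f(z'_i;z'_j)+(1-\lambda)f(z'_j;z'_i)\ \ge\ f(s;s')\ \ge\ f(s;s). \]
Thus the expected loss does not increase, while $\sum_i\exp(z'_i)$ strictly decreases, a contradiction.
\end{proof}

Given $p\in\simplex$, let $h$ be the least integer in $\{0,\dots,m\}$ with
\begin{equation}\label{eq:h}
(m+1-h)\,p_{[h+1]}\le 1-\sigma_h(p).
\end{equation}
This inequality holds for $h=m$, and once it holds it continues to hold for larger $h$.
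Define
\[ \tau=\frac{1-\sigma_h(p)}{m+1-h},\qquad H=\{y:p_y>\tau\},\qquad w_y=\max(p_y,\tau). \]
By the choice of $h$ we have $|H|=h$.
We call $H$ the \emph{head}, its complement the \emph{tail}, and $w=w(p)$ the \emph{leveled vector}.
For every $(m+1)$-set $A\supseteq H$, the restriction $w_A$ is a probability distribution, and it is the same for all such $A$ up to relabeling.

There is a random $(m+1)$-set $\mathbf A\supseteq H$ with
\begin{equation}\label{eq:pps}
p_y=w_y\Pr[y\in\mathbf A]\qquad\text{for all }y.
\end{equation}
If $\tau=0$, any choice works.
If $\tau>0$, the numbers $p_y/\tau$ on the tail lie in $[0,1]$ and sum to the integer $m+1-h$, so they are a mixture of indicators of sets of that size.
This is the classical device of sampling with probability proportional to size, as used for example by \citet{fearnhead}.

\begin{theorem}\label{thm:reduction}
For every $p$ and every $(m+1)$-set $A\supseteq H$,
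\[ \risk L(p)=\risk\Phi(w_A). \]
Moreover, $L(\cdot,p)$ has a minimizing sequence that depends on $p$ only through $w(p)$, and in which all tail labels share the lowest score.
\end{theorem}
\begin{proof}
By eq.~\eqref{eq:pps} and Lemma~\ref{lem:monotone}, every $u$ satisfies
\[ L(u,p)=\E\sum_{y\in\mathbf A}w_yL(u,y)\ \ge\ \E\,\Phi(u_{\mathbf A},w_{\mathbf A})\ \ge\ \risk\Phi(w_A). \]
Conversely, take $z\in\reals^A$ nearly optimal for $w_A$.
By Lemma~\ref{lem:sort} we may assume that $z$ equals its minimum $c$ on the nonempty set $A\setminus H$.
Extend $z$ to $u\in\reals^n$ by the value $c$.
For every $y$, the score $u_y$ and its $m$ hard negatives are then a rearrangement of $z$.
Since the tail has mass $(m+1-h)\tau$, we get $L(u,p)=\Phi(z,w_A)$.
\end{proof}

For polyhedral surrogates this identifies the embedded loss.
We use the following result of \citet{embedding}: if a finite set of reports contains a minimizer of $L(\cdot,p)$ for every $p$, then $L$ \emph{embeds} its restriction to that set, and a polyhedral surrogate is consistent, under a suitable link, for any loss it embeds.

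\begin{corollary}
Let $f$ be polyhedral.
There is a finite set $Z$ of nonincreasing vectors in $\reals^{m+1}$, not depending on $n$, such that $L$ embeds the following loss.
One reports a shortlist $y_1,\dots,y_m$ of distinct labels and stakes $z\in Z$, and pays $\Phi(z,i)$ if the label is $y_i$ and $\Phi(z,m+1)$ if it is not on the list.
\end{corollary}
\begin{proof}
For $0\le h\le m$, let $K_h=\{z:z_1\ge\dots\ge z_{h+1}=\dots=z_{m+1}\}$.
The vectors that dominate $\Phi(z,\cdot)$ for some $z\in K_h$ form a polyhedron in $\reals_+^{m+1}$, so every nonnegative linear functional is minimized at one of its vertices.
Let $Z$ contain a witness $z$ for each vertex and each $h$.
Identify a report with the score vector equal to $z_i$ at $y_i$ and to $z_{m+1}$ elsewhere.
By Lemma~\ref{lem:sort} and the proof of Theorem~\ref{thm:reduction}, these vectors include a minimizer for every $p$.
\end{proof}

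\subsection{Analysis of the Excess}\label{sec:excess}

Let $b(p)$ be the regret of the worst top-$k$ set of the leveled vector,
\[ b(p)=\max_{S\in T_k(w(p))}r_k(S,p). \]
If $h\ge k$, then $T_k(w)=T_k(p)$ and $b(p)=0$.
By eq.~\eqref{eq:h}, this case occurs exactly on
\[ \mathcal P_{k,m}=\{p\in\simplex:(m+1-k)\,p_{[k]}>1-\sigma_k(p)\}. \]
If $h<k$, then $T_k(w)$ consists of all $k$-sets containing $H$, so $b(p)>0$ unless $p$ is constant on its tail.

\begin{theorem}\label{thm:excess}
Let $L$ be convex and use $m\le n-2$ hard negatives.
\begin{enumerate}
\item For every $p$, we have $\exc(L,p)\ge b(p)$.
\item If $b(p)>0$, then no link whatsoever makes $L$ calibrated at all relabelings of $p$.
\item Suppose $k\le m$, $f$ is nonincreasing in its first argument, and $\Phi$ is calibrated for top-$k$ on $m+1$ labels. Then $\exc(L,p)=b(p)$ for every $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
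For parts 1 and 2 we may assume $h<k$.
Let $(u^t)$ be the sequence from Theorem~\ref{thm:reduction}.
Every $k$-set containing $H$ lies in $T_k(u^t)$, which proves part 1.
The same sequence is minimizing for every permutation of the tail of $p$.
Any link outputs some fixed set $S$ along a subsequence.
If $S\not\supseteq H$, then $S$ is suboptimal for $p$.
Otherwise, permuting the tail so that $S$ receives its smallest entries gives regret $b(p)$.
This proves part 2.

For part 3, fix $u$ and $S\in T_k(u)$, and order the labels by decreasing score with $S$ first.
Let $A$ consist of $H$ and the first $m+1-h$ tail labels.
The two monotonicity properties of $f$ imply that $L(u,y)\ge L(u,y')$ whenever $u_y\le u_{y'}$.
The tail probabilities are at most $\tau$ and sum to $(m+1-h)\tau$, so
\[ L(u,p)\ \ge\ \sum_{y\in A}w_yL(u,y)\ \ge\ \Phi(u_A,w_A). \]
By Theorem~\ref{thm:reduction}, $r_L(u,p)\ge r_\Phi(u_A,w_A)$.
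Once $r_L(u,p)$ is small enough, calibration of $\Phi$ shows that the set $S'$ of the first $k$ labels of $A$ lies in $T_k(w_A)$.
If $S\not\subseteq A$, then $S$, and hence $S'$, contains all of $A\setminus H$.
As $k<|A|$, the set $S'$ would then contain a tail label and omit a head label, which is impossible.
Hence $S=S'\in T_k(w)$, and $r_k(S,p)\le b(p)$.
\end{proof}

The uniform distribution on $m+1$ labels has $h=0$ and $b(p)>0$, so no convex surrogate with $m\le n-2$ is calibrated.
On the other hand, the polyhedral surrogate
\[ L_k(u,y)=\max_{q\in\simplex}\big(\inprod qu+1-\sigma_k(q)\big)-u_y \]
of \citet{ffgt} is calibrated and uses $n-1$ hard negatives.
This proves Theorem~\ref{thm:main}(3).

Conditions comparing $p_{[k]}$ with the remaining mass were known to be sufficient for particular losses \citep{reddi,ffgt}.
In particular, \citet{ffgt} show that $L^{(4)}$ is consistent on $\mathcal P_{k,k}$.
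Theorem~\ref{thm:excess} shows that, constant tails aside, no convex surrogate with $k$ hard negatives does better.\footnote{The region printed for $L^{(2)}$ in the arXiv version of \citep{ffgt} is too large. For $k=2$ it contains $p=(.3,.3,.2,.2)$, where the head is empty and $u=0$ is optimal.}
For each $m\ge k$, taking $L_k$ on $m+1$ labels as the base loss gives a polyhedral surrogate with the optimal excess at every $p$.
Cross-entropy as the base loss is optimal too, and it has a regret bound that does not depend on $n$ (\S~\ref{app:ce}).

\begin{proposition}\label{prop:ce}
Let $k\le m$ and $\Phi(z,i)=\log\sum_j\exp(z_j)-z_i$. For all $p$, $u$ and $S\in T_k(u)$,
\[ r_k(S,p)\le\frac{k}{m+1}+\sqrt{2\,r_L(u,p)}. \]
\end{proposition}

\subsection{Analysis of Mining from a Random Pool}\label{sec:pool}

In stochastic negative mining \citep{reddi}, one draws a uniformly random pool $P\subseteq\Y\setminus\{y\}$ of size $B$, where $m\le B\le n-1$, and uses its $m$ hardest members.
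We consider all surrogates of the form
\begin{equation}\label{eq:pool}
L(u,y)=\E_P\ \max_{\text{distinct }j_1,\dots,j_m\in P}\ f(u_y;u_{j_1},\dots,u_{j_m}),
\end{equation}
with $f$ convex and nonnegative.
Here $f$ need not be monotone or symmetric, and each $u_y$ may be a vector of any finite dimension.
By Lemma~\ref{lem:monotone}, the case $B=n-1$ includes all surrogates considered above.

Let $X_s$ be the number of marked items in a uniformly random $B$-subset of $n-1$ items, $s$ of which are marked. Define
\[ g(s)=\E\min\{1,X_s/m\},\qquad G(s)=\frac{g(s)}{1+g(s)-g(s-1)}. \]

\begin{theorem}\label{thm:pool}
If $B>m$, then no surrogate of the form~\eqref{eq:pool} is calibrated under any link.
If $B\ge m+k$ and $n\ge2k$, then
\[ \min_{f,\psi}\ \sup_{p\in\simplex}\ \exc(L,\psi,p)=G(k), \]
and the minimum is attained by $f(t;v)=(1-t)_+^2+\sum_i(v_i)_+^2$ with the argmax link.
For $k\le m$,
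\[ G(k)=\frac{kB}{m(n-1)+B}. \]
\end{theorem}

\begin{proof}[Proof of the lower bounds]
Choose $c^t$ with $f(c^t;c^t,\dots,c^t)\to\inf_cf(c;c,\dots,c)$, and let $u^t$ assign $c^t$ to every label.
Along a subsequence, $\psi(u^t)$ equals a fixed set $S$.
Fix an order of the labels in which $S$ comes last, and define a Markov chain on $\Y$ as follows.
From $y$, draw a pool, let $J_1,\dots,J_m$ be its first $m$ labels in uniformly random order, and move to $J_1$.
Let $p$ be a stationary distribution and $Y\sim p$.
Then every $J_i$ also has law $p$.
For any $u$, Jensen's inequality gives
\[ L(u,p)\ \ge\ \E f(u_Y;u_{J_1},\dots,u_{J_m})\ \ge\ f(\bar u;\bar u,\dots,\bar u),\qquad \bar u=\textstyle\sum_yp_yu_y. \]
So $(u^t)$ is minimizing for $p$, and $\exc(L,\psi,p)\ge r_k(S,p)$.

Suppose $B>m$, and let $X=|P\cap S|$.
The number of the $J_i$ that lie in $S$ is $(X-B+m)_+$.
This is at most $mX/B$, and strictly less when $0<X<B$.
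Stationarity gives $p(S)\le\E X/B=(k-p(S))/(n-1)$, that is, $p(S)\le k/n$.
If $S$ were optimal, equality would hold and $p$ would be uniform.
But then $0<X<B$ would have positive probability, since $B\ge2$, and the inequality would be strict.
So $r_k(S,p)>0$.

Now suppose $B\ge m+k$ and $n\ge2k$, and let $I$ be the first $k$ labels in the order.
Every pool has at least $m$ labels outside $S$, so $p(S)=0$.
Stationarity gives $p(I)=p(I)g(k-1)+(1-p(I))g(k)$, so $p(I)=G(k)$.
Hence $r_k(S,p)\ge G(k)$.
The formula for $k\le m$ follows from $g(s)=sB/(m(n-1))$ for $s\le m$.
\end{proof}

The matching upper bound is proved in \S~\ref{app:pool}.
For $B=n-1$ and $k\le m$, the theorem shows that the term $k/(m+1)$ in Proposition~\ref{prop:ce} is optimal whenever $n>m+k$.
For fixed $m\ge k$, the unavoidable error grows with the pool size, so searching more thoroughly for hard negatives makes the worst case worse.

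\section{A New Locally Calibrated Surrogate}\label{sec:new}

By Lemma~\ref{lem:monotone}, a convex surrogate must penalize the $m$ negatives that make its loss largest, and this is what flattens the tail.
Without convexity, the lowest score that the loss sees can instead serve as a reference level.
The scores above that level form a sparse vector, on which we can impose a convex objective.

\subsection{Formulating the Surrogate}

Consider base losses of the form
\begin{equation}\label{eq:base}
\Phi(z,i)=Q(x)-x_i,\qquad x=z-z_{[m+1]}\ones .
\end{equation}
Here $Q$ is a continuous function of $x_{[1]},\dots,x_{[m]}$ that strictly increases when all of them increase by the same amount.
For $u\in\reals^n$, let $x(u)=(u-u_{[m+1]}\ones)_+$, which has at most $m$ nonzero entries.
The resulting surrogate satisfies
\begin{equation}\label{eq:sparse}
L(u,y)\ \ge\ Q(x(u))-x(u)_y,\qquad\text{with equality if }u_y\ge u_{[m+1]}.
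\end{equation}
Indeed, if $u_y\ge u_{[m+1]}$, the loss sees the top $m+1$ scores.
Otherwise $u_y$ is itself the reference level, and $L(u,y)$ is $Q$ with every argument increased by $u_{[m+1]}-u_y$.

For a nonnegative vector $x$, let
\[ N(x)=\max\{x_{[1]},\ \|x\|_1/k\}. \]
Then $\inprod px\le N(x)\sigma_k(p)$ for every $p\in\simplex$, and $\frac12(1+N(x)^2)\ge x_i$ for every $i$.

\begin{proposition}\label{prop:k}
A continuous calibrated surrogate with $m$ hard negatives exists if and only if $m\ge k$.
\end{proposition}
\begin{proof}
Take $m=k$ and $Q=\frac12(1+N^2)$.
If $S\in T_k(u)$, then $x=x(u)$ is supported on $S$, so eq.~\eqref{eq:sparse} gives
\[ L(u,p)\ge\tfrac12(1+N(x)^2)-N(x)p(S)\ge\tfrac12(1-p(S)^2). \]
For $T\in T_k(p)$, the report $\sigma_k(p)\ones_T$ has expected loss $\frac12(1-\sigma_k(p)^2)$. So $L$ is calibrated.

Now suppose $m<k$ and $L$ is calibrated, and let $p$ be uniform on a $k$-set $T$.
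Nearly optimal reports $u$ have $T\in T_k(u)$.
Raising the score of a label outside $T$ to $u_{[k]}$ changes no loss $L(u,y)$ with $y\in T$, and it creates a suboptimal top-$k$ set.
This contradicts calibration.
\end{proof}

With only $k$ slots above the reference level, a better label has no room to enter while all slots are full.
One spare slot lets labels be exchanged continuously, much as spare rank does in the method of \citet{burer}.
Two equally likely labels can still fill the last two slots and block it.
We therefore add a second spare slot, with a term that destabilizes every configuration in which all slots are full.

\begin{definition}
For $n\ge k+3$, let $L^\star$ be the surrogate with $m=k+2$ hard negatives whose base loss is eq.~\eqref{eq:base} with
\[ Q(x)=\tfrac12\big(1+N(x)^2\big)+R(x),\qquad R(x)=x_{[k]}\,x_{[k+1]}\,x_{[k+2]}^2 . \]
\end{definition}

Because $x_{[k+2]}$ is squared, $R$ costs nothing to first order when a label enters the last slot.

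\subsection{Every Local Minimizer is Global}

\begin{theorem}\label{thm:new}
For every $p$, every local minimizer of $L^\star(\cdot,p)$ is a global minimizer.
For all $u$ and $S\in T_k(u)$,
\[ r_k(S,p)\le\sqrt{2(k+2)\,r_{L^\star}(u,p)} . \]
The surrogate $L^\star$ is locally calibrated.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_k(p)$, $x=x(u)$, $N=N(x)$, and $F(x)=Q(x)-\inprod px$.
By eq.~\eqref{eq:sparse},
\begin{equation}\label{eq:F}
L^\star(u,p)\ \ge\ F(x)=\tfrac12(1-\sigma^2)+\tfrac12(N-\sigma)^2+\big(N\sigma-\inprod px\big)+R(x).
\end{equation}
The last three terms are nonnegative.
At $u=\sigma\ones_T$ with $T\in T_k(p)$, they vanish and equality holds.
So the Bayes risk is $\frac12(1-\sigma^2)$.

\emph{The regret bound.}
Let $r=r_k(S,p)$ and $\lambda=1/(k+2)$.
We claim that $N\sigma-\inprod px\ge N\lambda r$, and we may assume $N>0$.
Let $A\supseteq S$ be a top-$(k+2)$ set of $u$, so that $x$ is supported on $A$.
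On $A$, the numbers $1-x_y/N$ lie in $[0,1]$ and sum to at least $2$.
Scale them down to numbers $d_y$ with sum $2$, and let $z=1-d$ on $A$ and $z=0$ elsewhere.
Then $z\ge x/N$ and $\|z\|_1=k$.
The two labels of $A\setminus S$ carry the two largest values of $d$.
Hence $d_y\le2/3$ on $S$ and $d_y\ge1/(k+1)$ on $A\setminus S$.
It follows that $(z-\lambda\ones_S)/(1-\lambda)$ lies in $[0,1]^n$ and has sum $k$.
Therefore
\[ \inprod{p}{x/N}\le\inprod pz\le\lambda p(S)+(1-\lambda)\sigma=\sigma-\lambda r, \]
which is the claim.
Minimizing over $N$ in eq.~\eqref{eq:F} and using $r\le\sigma$,
\[ r_{L^\star}(u,p)\ \ge\ \tfrac12(N-\sigma)^2+N\lambda r\ \ge\ \sigma\lambda r-\tfrac12\lambda^2r^2\ \ge\ \tfrac12\lambda r^2 . \]

\emph{Local minimizers.}
Let $u$ be a local minimizer and $E=\{y:u_y\ge u_{[k+3]}\}$.
Slightly raising a score outside $E$ strictly lowers that label's loss and changes no other.
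So $p$ is supported on $E$, and $L^\star(u,p)=F(x)$.
Call $x'\ge0$ \emph{admissible} if it is supported on $E$ and has at most $k+2$ nonzero entries.
For such $x'$, the report $u'=u+x'-x$ has $u'_{[k+3]}=u_{[k+3]}$ and $L^\star(u',p)=F(x')$.
Thus $x$ locally minimizes $F$ among admissible vectors.
Below, $e_j$ is the $j$th unit vector.

\emph{Case 1: $x$ has $k+2$ nonzero entries.}
Then $x_{[k]}<N$, since otherwise $\|x\|_1>kN$.
Let $a,b,c$ be labels of ranks $k,k+1,k+2$, and let $x^t=x+t(e_a-e_b)$.
For small $|t|$, the vector $x^t$ is admissible and $N(x^t)=N$.
Now $R(x^t)$ is the minimum of $x^t_ix^t_j(x^t_l)^2$ over distinct $i,j,l$ in the support, so $R(x^t)\le(x_a+t)(x_b-t)x_c^2$.
Therefore
\[ F(x^t)+F(x^{-t})\le2F(x)-2t^2x_c^2, \]
which contradicts local minimality. This case does not occur.

\emph{Case 2: $x$ has at most $k+1$ nonzero entries.}
Then $R(x)=0$.
A perturbation of size $t$ that stays nonnegative and adds at most one label of $E$ to the support is admissible, and has $R=O(t^2)$.
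We have $x\ne0$, because $F(te_y)-F(0)=t^2/2-tp_y$ is negative for small $t>0$ when $p_y>0$.
Rescaling $x$ shows that $\inprod px=N^2$.

We claim that $\inprod px\ge N\sigma$.
Let $\theta=\max\{p_j:x_j<N\}$.
If $\theta=0$, then $\inprod px=N\ge N\sigma$.
Otherwise $\theta$ is attained at some $j\in E$.
We must have $\|x\|_1=kN$, or else the direction $e_j$ would leave $N$ unchanged and lower $F$ to first order.
We must also have $p_i\ge\theta$ whenever $x_i>0$, or else the direction $e_j-e_i$ would not increase $N$ and would lower $F$ to first order.
Since $p_i>\theta$ implies $x_i=N$, we obtain
\[ \inprod p{x/N}=k\theta+\sum_i(p_i-\theta)\frac{x_i}{N}=k\theta+\sum_i(p_i-\theta)_+\ \ge\ \sigma , \]
as claimed.
Hence $\inprod px=N\sigma$ and $N=\sigma$.
By eq.~\eqref{eq:F}, $u$ is a global minimizer.

\emph{Local calibration.}
Condition (a) of Definition~\ref{def:local} now follows from the regret bound.
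For (b), take $u'=x/\max\{1,N\}\in[0,1]^n$.
Then $T_k(u)\subseteq T_k(u')$.
Also $L^\star(u',p)=F(u')\le F(x)$, because $F$ is nondecreasing along the ray through $x$ wherever $N\ge1$.
\end{proof}

\subsection{Two Spare Negatives are Necessary}

\begin{theorem}\label{thm:kplus1}
If $n\ge k+4$, then no surrogate with at most $k+1$ hard negatives is locally calibrated.
\end{theorem}
\begin{proof}
Suppose $L$ is locally calibrated. We may take $m=k+1$.
For $0\le t<1$, define $p^t\in\simplex$ by
\[ p^t\ \propto\ (\underbrace{5,\dots,5}_{k-1},\ 3-t,\ 3+t,\ 2,\ 2,\ 0,\dots,0), \]
and let $p=p^0$.
Then $T_k(p)=\{S,S'\}$, where $S=\{1,\dots,k\}$ and $S'=\{1,\dots,k-1,k+1\}$.

We first find a minimizer for $p$ that fills all $k+1$ slots.
Let $K=\{u:S\in T_k(u)\}$, a closed set.
By condition (b), $L(\cdot,p^t)$ attains its minimum over $K$ at some $u^t\in[-C,C]^n$.
For $t>0$ the set $S$ is suboptimal, so by (a) the point $u^t$ is not in the interior of $K$.
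That is, $u^t_{[k]}=u^t_{[k+1]}$.
Let $u$ be a limit point of $u^t$ as $t\downarrow0$.
It minimizes $L(\cdot,p)$ over $K$, and it has at least two top-$k$ sets.

By (b) there is a global minimizer of $L(\cdot,p)$.
By (a), and after exchanging labels $k$ and $k+1$ if needed, there is one in $K$.
So $u$ is a global minimizer, and (a) forces $T_k(u)=\{S,S'\}$.
Thus $u$ lies in the open set $O$ of reports in which labels $1,\dots,k+1$ score strictly higher than all others.

For $u'\in O$, let $v'$ be its first $k+1$ scores and $s'$ the largest remaining score.
The losses of the first $k+1$ labels depend only on $(v',s')$, and any other label $y$ has loss $f(u'_y;v')$.
Let $q$ be obtained from $p$ by moving the mass of label $k+3$ to label $k+2$.
Given $u'\in O$, define $u''\in O$ by resetting $u''_{k+3}=u'_{k+2}$ and $u''_{k+4}=s'$.
This leaves $(v',s')$ unchanged, so
\[ L(u',q)=L(u'',p)\ge L(u,p). \]
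After exchanging labels $k+2$ and $k+3$ in $u$ if needed, we have $L(u,k+2)\le L(u,k+3)$, and so $L(u,p)\ge L(u,q)$.
Hence $u$ minimizes $L(\cdot,q)$ over the open set $O$.
But $S\in T_k(u)$, while the only top-$k$ set of $q$ is $\{1,\dots,k-1,k+2\}$.
This contradicts (a).
\end{proof}

\section{Numerical Comparison}

The formulas above allow surrogates to be compared without simulation.
\citet{ffgt} run an experiment around $p=(.15,.15,.15,.2,.35)$ with $k=3$, where their three surrogates are inconsistent.
For $m=3$, eq.~\eqref{eq:h} gives $h=1$, and $b(p)=.05$.
Every convex surrogate with three hard negatives therefore has excess at least $.05$ there.

The gap is much larger for heavy-tailed distributions.
Take the Zipf law $p_i\propto1/i$ with $n=10^6$ and $k=10$.
The best top-$10$ accuracy is about $20.4\%$.
With $m=10$ the head is empty, so constant scores are as good as any others for every convex surrogate, and the excess is essentially the whole $20.4\%$.
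A convex surrogate can be calibrated at this $p$ only if $m\ge124$, and it can be calibrated everywhere only if $m=999{,}999$.
The surrogate $L^\star$ is locally calibrated with $m=12$.

\section{Discussion}

In \S~\ref{sec:convex} we saw that the failure of the earlier top-$k$ hinge losses comes from combining convexity with hard negatives, and not from their being piecewise linear.
Cross-entropy on $k$ hard negatives has the same consistency region as the best polyhedral surrogate on $k$ hard negatives.
In this sense the earlier suggestion that hinge-like surrogates must be inconsistent was right for the family that prompted it, and the counterexample of \citet{ffgt} had to use every score.

In \S~\ref{sec:new} we saw that two negatives beyond $k$ are exactly what is needed to remove all bad local minimizers.
Like calibration itself, this is a statement about the conditional risk with unrestricted scores.
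It gives no guarantee for a restricted model class, where a convex surrogate may still be easier to optimize, and we have not tested $L^\star$ on data.

Our lower bounds concern surrogates that treat the labels symmetrically and take the hardest members of a uniform pool.
They do not cover negatives sampled from the model's own softmax distribution, which give unbiased gradients of the full cross-entropy loss.
It would be useful to extend Theorem~\ref{thm:pool} to nonuniform pools and label-dependent margins.

\appendix

\section{Additional Derivations for Cross-Entropy}\label{app:ce}

\begin{proof}[Proof of Proposition~\ref{prop:ce}]
Let $A\supseteq S$ be a top-$(m+1)$ set of $u$, and define
\[ q_y=\frac{\exp(\max\{u_y,u_{[m+1]}\})}{\sum_{j\in A}\exp(u_j)}\qquad(y\in\Y). \]
Then $L(u,y)\ge-\log q_y$ and $q(A)=1$.
Outside $A$, the vector $q$ equals its minimum $q_{\min}\le1/(m+1)$.
Let $\pi_y=\Pr[y\in\mathbf A]$ as in eq.~\eqref{eq:pps}, and put $\rho_y=\pi_yq_y$ and $\delta=1-\rho(\Y)$.
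Since $\sum_y\pi_y=|A|$,
\[ \delta=\sum_{y\in A}(1-\pi_y)(q_y-q_{\min})\ \ge\ \max\{0,\ q(S)-\rho(S)-kq_{\min}\}. \]
By Theorem~\ref{thm:reduction}, $\risk L(p)=-\sum_yp_y\log w_y$.
Hence, summing over the support of $p$,
\[ r_L(u,p)\ \ge\ \sum_yp_y\log\frac{w_y}{q_y}=\sum_yp_y\log\frac{p_y}{\rho_y}. \]
Complete $\rho$ to a distribution by placing mass $\delta$ on a new symbol.
Pinsker's inequality then gives $\|p-\rho\|_1+\delta\le\sqrt{2r_L(u,p)}$.
For $T\in T_k(p)$, we have
\[ \rho(T)\le q(T)\le q(S)\le\rho(S)+\delta+\frac k{m+1}. \]
The result follows from $p(T)-p(S)\le\rho(T)-\rho(S)+\|p-\rho\|_1$.
\end{proof}

\section{Additional Derivations for Random Pools}\label{app:pool}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:pool}]
Let $f(t;v)=(1-t)_+^2+\sum_i(v_i)_+^2$ and fix $p$.
Clipping scores to $[0,1]$ increases no loss and preserves every top-$k$ set.
By compactness, it suffices to show that $r_k(S,p)\le G(k)$ when $S\in T_k(u)$ for a global minimizer $u\in[0,1]^n$.

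\emph{Optimality conditions.}
The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients \citep{hul}.
So there is a randomized rule that selects $m$ highest-scoring labels from the pool, such that
\begin{equation}\label{eq:kkt}
p_j(1-u_j)=\nu_ju_j\qquad\text{for all }j,
\end{equation}
where $\nu_j$ is the probability that $j$ is selected when the true label is $Y\sim p$.

If $u_i<u_j$, then $L(u,i)>L(u,j)$.
Exchanging the two scores would then lower the expected loss if $p_i>p_j$.
So $p_i>p_j$ implies $u_i\ge u_j$, and there is a set $T\in T_k(u)\cap T_k(p)$.
Let $I=T\setminus S$, $J=S\setminus T$, and $s=|I|=|J|\le k$.
The regret is $\Delta=p(I)-p(J)$, and we may assume $\Delta>0$.
All labels of $I\cup J$ have the score $c=u_{[k]}$.

Let $U=\{j:u_j\ge c\}$.
Since $|U|\ge2$, the pool meets $U$ with positive probability, so $\nu(U)>0$.
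By eq.~\eqref{eq:kkt},
\[ c\,\nu(U)\le(1-c)\,p(U)\le1-c\qquad\text{and}\qquad(1-c)\Delta=c\,(\nu(I)-\nu(J)). \]
The first relation shows that $c<1$, and together they give
\begin{equation}\label{eq:delta}
\Delta\le\frac{\nu(I)-\nu(J)}{\nu(U)}.
\end{equation}

\emph{Counting selected labels.}
For $D\subseteq\Y$, let $Z_D=\min\{1,|D\cap P|/m\}$, so that $\E[Z_D\mid Y]=g(|D\setminus\{Y\}|)$.
At most $mZ_D$ labels of $D$ are selected, with equality for $D=U$.
Thus $\nu(U)=m\E Z_U$ and $\nu(I)\le m\E Z_I$, and $\nu(J)\ge m\E[Z_U-Z_{U\setminus J}]$.
Moreover,
\[ Z_U=\min\{1,Z_J+Z_{U\setminus J}\}\ \ge\ Z_J+Z_{U\setminus J}-Z_JZ_{U\setminus J}. \]
Combining these,
\[ \frac{\nu(I)-\nu(J)}m\ \le\ \E Z_I-\E Z_J+\E[Z_JZ_{U\setminus J}]. \]
With $\delta_s=g(s)-g(s-1)\ge0$, we have $\E Z_I-\E Z_J=-\delta_s\Delta$.

The membership indicators of a uniformly random subset of fixed size are negatively associated: nondecreasing functions of disjoint groups of them have nonpositive covariance \citep{joagdev}.
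Conditioning on $Y$, this gives $\E[Z_JZ_{U\setminus J}]\le g(s)\,\E Z_U$.
Substituting into eq.~\eqref{eq:delta} and using $\E Z_U\le1$,
\[ \Delta\ \le\ g(s)-\frac{\delta_s\Delta}{\E Z_U}\ \le\ g(s)-\delta_s\Delta, \]
so $\Delta\le G(s)$.
Finally, $D\mapsto Z_D$ is nondecreasing and submodular, so $g$ is nondecreasing and $\delta_s$ is nonincreasing in $s$.
Hence $G(s)\le G(k)$.
\end{proof}

\end{document}
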